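\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\title{Sharp Bounds on the Number of GMRES Iterations After a Low-Rank Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-one update of a diagonalizable matrix at most doubles the number of its distinct eigenvalues, and at most doubles the number of Krylov iterations needed for an exact solution. We study the same question at a positive tolerance, in exact arithmetic. Suppose that GMRES reduces every residual for $A$ by a factor $\varepsilon\leq 1/2$ within $k$ iterations, and let $C$ be a rank-$r$ update of $A$. We determine, up to absolute constant factors, the largest possible worst-case iteration count for $C$. It is expressed through $k$, $r$, $\varepsilon$, a bound $\kappa\geq4$ on the joint condition number of $A$ and $C$, and a bound $\chi\in[1,\infty]$ on the eigenvector condition number of $A$. For fixed $\varepsilon$ and $\kappa$, it is of order $rk\min\{k,\log(2k\chi)\}$. In particular, a rank-one update that leaves the singular values of a well-conditioned matrix unchanged can raise the count from $k$ to order $k^2$, and this order is the worst possible. For normal $A$ and arbitrary updates, the sharp order is $rk\log(2k)$.
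\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain} \markboth{}{\sc GMRES Iterations After a Low-Rank Perturbation}

\section{Introduction}
\setcounter{equation}{0}

Linear systems whose matrices differ by a low-rank term arise in quasi-Newton methods, in the updating of preconditioners, and in deflation for nonlinear equations \cite{Carr,Farrell}. If a Krylov method solves one such system quickly, one would like to know what the next will cost. Farrell \cite{Farrell} approached this question by counting the distinct eigenvalues of the updated matrix. His estimate was improved by Xu \cite{Xu} and by Wang and Wu \cite{WW}.

We first fix some notation. For $M\in\mathbb{C}^{n\times n}$, let $\Lambda(M)$ be the set of its distinct eigenvalues and $r(M)$ its rank. Let $d(M)$ be its defectivity, that is, $n$ minus the sum of the geometric multiplicities. All norms are Euclidean or spectral. We write $\chi(M)$ for the infimum of $\|X\|\|X^{-1}\|$ over all $X$ that diagonalize $M$, with $\chi(M)=\infty$ if $M$ is defective. The joint condition number of two nonsingular matrices is
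$$
\kappa(A,C)=\max\{\|A\|,\|C\|\}\cdot\max\{\|A^{-1}\|,\|C^{-1}\|\}.
$$
If $C-A$ is singular, this is at most the product of the condition numbers of $A$ and $C$. Let $\mathcal P_m$ be the set of complex polynomials $p$ of degree at most $m$ with $p(0)=1$. The notation $x\lesssim y$ means that $x\leq cy$ with an absolute constant $c$, and $x\asymp y$ means that $x\lesssim y\lesssim x$.

\begin{definition}
For a nonsingular matrix $M$, the worst-case GMRES residual and the worst-case iteration count at tolerance $\varepsilon\in[0,1)$ are
$$
\psi_m(M)=\max_{\|b\|=1}\min_{p\in\mathcal P_m}\|p(M)b\|,\qquad
N_\varepsilon(M)=\min\{m:\psi_m(M)\leq\varepsilon\}.
$$
\end{definition}

Restarting shows that $\psi_{m+m'}(M)\leq\psi_m(M)\psi_{m'}(M)$. The number $N_0(M)$ is the degree of the minimal polynomial, so it equals $|\Lambda(M)|$ for diagonalizable $M$. The following estimate contains those of \cite{Farrell,Xu}.

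\begin{theorem}\cite[Theorem 2.4]{WW}
If $C=A+B$, then
$$
|\Lambda(C)|\leq (r(B)+1)|\Lambda(A)|+d(A)-d(C)-|\Lambda(A)\backslash\Lambda(C)|.
$$
\end{theorem}

The application that motivates these papers is the next result.

\begin{theorem}\label{Thm:Farrell}\cite[Theorem 2.1]{Farrell}
If $A$ is diagonalizable, $r(B)=1$, and $A$ and $C=A+B$ are nonsingular, then $N_0(C)\leq 2N_0(A)$.
\end{theorem}

However, iterations are stopped at a positive tolerance, and $N_\varepsilon(A)$ is usually much smaller than $N_0(A)$. Several results address this situation. Clusters with outliers are treated in \cite{CIKM}, and low-rank plus small-norm perturbations of the identity in \cite{Carr}. Hyv\"onen and Nevanlinna \cite{HN} and Nevanlinna \cite{Nev} use meromorphic resolvents to obtain bounds that are insensitive to low-rank perturbations. The result closest to our question assumes that GMRES makes progress at every step.

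\begin{theorem}\label{Thm:Blechta}\cite[(1.6)]{Blechta}
Let $A$ and $C=A+B$ be nonsingular, and let $0<\psi_1(A)<1$. Then
$$
\psi_m(C)\leq\psi_1(A)^m\prod_{j=1}^{r(B)}\Big(1+\big(1+\psi_1(A)^{-1}\big)\|C^{-1}\|\sigma_j(B)\Big),
$$
where $\sigma_j(B)$ are the singular values of $B$.
\end{theorem}

Blechta \cite[Section 5]{Blechta} asks what happens if progress is guaranteed only after $k\geq2$ steps, as for indefinite problems. To our knowledge, the dependence of $N_\varepsilon(C)$ on $N_\varepsilon(A)$ for general matrices has not been determined.

In this paper, we determine it up to absolute constant factors. Let $0<\varepsilon\leq1/2$, $\kappa\geq4$ and $L=\log(1/\varepsilon)$. Over all pairs of any order with $N_\varepsilon(A)\leq k$, $r(C-A)\leq r$, $\kappa(A,C)\leq\kappa$ and $\chi(A)\leq\chi$, we prove that
\begin{equation}\label{law}
\sup N_\varepsilon(C)\asymp rk\left[\log\Big(2+\min\Big\{k,\frac{k\log\kappa}{L}\Big\}\Big)+\frac{\min\{\log(\kappa\chi),\,k\log\kappa\}}{L}\right].
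\end{equation}
As $\varepsilon\to0$, the right-hand side becomes of order $rk$, in agreement with Theorem \ref{Thm:Farrell}. At a fixed tolerance the doubling rule fails. For fixed $\kappa$, the worst case is of order $rk^2$ for general $A$, and of order $rk\log(2k)$ for normal $A$.

For the upper bounds, we turn the GMRES hypothesis into a lemniscate that encloses a pseudospectrum of $A$, and we cancel the new eigenvalues outside it with the perturbation determinant. For diagonalizable $A$, the key step is that the critical values of the Green function of this lemniscate decay like $1/j$. Three explicit families of block cyclic matrices give the lower bounds.

\section{The main results}
\setcounter{equation}{0}

Throughout this section, $k$ and $r$ are positive integers, $0<\varepsilon\leq1/2$, $\kappa\geq4$ and $1\leq\chi\leq\infty$. We put
$$
L=\log\frac1\varepsilon,\qquad Y=\frac{k\log\kappa}{L},\qquad E=\log\big(2+\min\{k,Y\}\big).
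$$

\begin{definition}
A pair $(A,C)$ of nonsingular matrices of the same order is admissible if
$$
N_\varepsilon(A)\leq k,\qquad r(C-A)\leq r,\qquad \kappa(A,C)\leq\kappa,\qquad \chi(A)\leq\chi.
$$
\end{definition}

In the proofs of the upper bounds, we write $B=C-A$ and scale the pair so that
\begin{equation}\label{scale}
\|A\|,\ \|C\|\leq1,\qquad \|A^{-1}\|,\ \|C^{-1}\|\leq\kappa.
\end{equation}
Let $S_\delta=\{z\in\mathbb C:\sigma_{\min}(zI-A)\leq\delta\}$ be the $\delta$-pseudospectrum of $A$.

The hypothesis $\psi_k(A)\leq\varepsilon$ supplies a different polynomial for each right-hand side. The first two lemmas extract a single polynomial from it. The idea of maximizing a product of linear forms comes from work on the complex plank problem \cite{Ball,OM}.

\begin{lemma}\label{Lem:plank}
Let $y_1,\ldots,y_J\in\mathbb C^n$ be unit vectors, and let $w_1,\ldots,w_J>0$ have sum $1$. There is a unit vector $b$, with all $y_j^*b\neq0$, such that
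\begin{equation}\label{plank}
\sum_j w_j\frac{|y_j^*x|}{|y_j^*b|}\leq2\|x\|\qquad\text{for all }x\in\mathbb C^n.
\end{equation}
\end{lemma}
\begin{proof}
Let $b$ maximize $\prod_j|y_j^*b|^{w_j}$ on the unit sphere. For a unit vector $x\perp b$, put $h_j=y_j^*x/y_j^*b$. Comparing $b$ with $b+\zeta x$ gives
$$
\sum_jw_j\log|1+\zeta h_j|\leq\tfrac12\log(1+|\zeta|^2).
$$
Averaging over $|\zeta|=t$, we get $\sum_jw_j\log^+(t|h_j|)\leq\frac12\log(1+t^2)$. Integration against $t^{-2}dt$ over $(0,\infty)$ yields $\sum_jw_j|h_j|\leq\pi/2$. For a general $x$, we separate its component along $b$. This gives \eqref{plank} with the constant $(1+\pi^2/4)^{1/2}<2$.
\end{proof}

\begin{lemma}\label{Lem:pseudo}
Let $A$ satisfy \eqref{scale} and $\psi_k(A)\leq\varepsilon$, and let $\delta=\varepsilon\kappa^{-4k}$. Then some $p\in\mathcal P_k$ satisfies $|p|\leq3\varepsilon$ on $S_\delta$.
\end{lemma}
\begin{proof}
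Note that $1/(2\kappa)\leq|z|\leq2$ on $S_\delta$. Take $J\leq2k+1$ points $z_j\in S_\delta$ and weights $w_j>0$ with sum $1$. Choose unit vectors $y_j$ with $\|y_j^*(A-z_jI)\|\leq\delta$, and let $b$ be given by Lemma \ref{Lem:plank}. Taking $x=y_j$ in \eqref{plank} shows that $w_j/|y_j^*b|\leq2$.

Let $p\in\mathcal P_k$ minimize $\|p(A)b\|$ and have the least degree among the minimizers. Its zeros $\theta_i$ have modulus at least $1/\kappa$. Indeed, write $p(z)=(1-z/\theta_i)s(z)$ and $v=s(A)b\neq0$. By optimality, $v-Av/\theta_i$ is orthogonal to $Av$, so $1/|\theta_i|\leq\|v\|/\|Av\|\leq\kappa$.

Telescoping gives $p(A)-p(z)I=(A-zI)D(z)$, where
$$
D(z)=-\sum_i\frac1{\theta_i}\prod_{l<i}\Big(1-\frac z{\theta_l}\Big)\prod_{l>i}\Big(I-\frac A{\theta_l}\Big).
$$
For $|z|\leq2$ we have $\|D(z)\|\leq k(3\kappa)^k$. Hence
$$
|p(z_j)|\,|y_j^*b|\leq|y_j^*p(A)b|+k(3\kappa)^k\delta.
$$
By \eqref{plank} and the inequalities $2k(2k+1)(3\kappa)^k\leq(18\kappa)^k\leq\kappa^{4k}$,
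$$
\sum_jw_j|p(z_j)|\leq2\varepsilon+2k(2k+1)(3\kappa)^k\delta\leq3\varepsilon.
$$

Points of weight zero may be discarded, so such a $p$ exists for every probability vector $w$. The sum is convex in $p$ and linear in $w$. By the minimax theorem, some $p\in\mathcal P_k$ satisfies $\max_j|p(z_j)|\leq3\varepsilon$.

Thus any $2k+1$ of the closed convex sets $\{p\in\mathcal P_k:|p(z)|\leq3\varepsilon\}$, $z\in S_\delta$, have a common point. They lie in a real affine space of dimension $2k$, and $k$ of them with distinct $z$ have a compact intersection. By Helly's theorem, all of them have a common point.
\end{proof}

From now on, let
$$
K=6k,\qquad R=4(1+K/L),\qquad \delta=\varepsilon^6\kappa^{-24k}.
$$
Since $L\geq\log2$, we have $4\leq R\lesssim k$.

\begin{lemma}\label{Lem:lemn}
Let $A$ satisfy \eqref{scale} and $\psi_k(A)\leq\varepsilon$. There are a nonconstant $p\in\mathcal P_K$ and a number $\eta\in[\varepsilon^2,\varepsilon]$ such that $\Gamma=\{z:|p(z)|=\eta\}$ contains no zero of $p'$, and

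{\rm(i)} $|p|\leq\eta/2$ on $S_\delta$;

{\rm(ii)} the zeros of $p$ lie in $|z|\leq R$, and $\Gamma$ lies in $2/(\kappa R)\leq|z|\leq2R$;

{\rm(iii)} the part of any level set of $|p|$ in a disc of radius $t$ has length at most $2\pi Kt$.
\end{lemma}
\begin{proof}
Since $\psi_K(A)\leq\varepsilon^6$, Lemma \ref{Lem:pseudo} gives a polynomial in $\mathcal P_K$ that is bounded by $3\varepsilon^6$ on $S_\delta$. We modify its factors $1-z/\theta$ in two steps.

First, if $|\theta|<1/(2\kappa)$, we replace $\theta$ by its reflection $1/(4\kappa^2\bar\theta)$. This does not increase the modulus of the factor on $|z|\geq1/(2\kappa)$. Second, we delete every factor with $|\theta|>R$. Each such factor has modulus at least $1-2/R\geq e^{-4/R}$ on $S_\delta$, so the bound grows by at most $e^{4K/R}\leq1/\varepsilon$.

The resulting $p$ satisfies $|p|\leq3\varepsilon^5\leq\varepsilon^3$ on $S_\delta$, so it is nonconstant. Choose $\eta\in[\varepsilon^2,\varepsilon]$ different from the moduli of the critical values of $p$. Then (i) holds. For $|z|\geq2R$ we have $|p(z)|\geq1$. For $|z|<2/(\kappa R)$ we have
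$$
|p(z)|>(1-4/R)^K=(1+L/K)^{-K}\geq\varepsilon.
$$
This proves (ii). A line meets a level set of $|p|$ in at most $2K$ points, so (iii) follows from Crofton's formula.
\end{proof}

We fix $p$, $\eta$ and $\Gamma$, and set $\Omega=\{z:|p(z)|>\eta\}\cup\{\infty\}$. This domain contains $0$ and is bounded by finitely many disjoint analytic Jordan curves. Each of them encloses a zero of $p$. On the closure of $\Omega$, define
$$
V(z)=1+2\|(zI-A)^{-1}\|.
$$
The next lemma accounts for the update. Clearing the poles of the resolvent with a scalar function is also the approach of \cite{HN,Nev}.

\begin{lemma}\label{Lem:contour}
Let $(A,C)$ be admissible and satisfy \eqref{scale}. Let $h$ be holomorphic in $\Omega\backslash\{\infty\}$, with $h(0)=1$ and $h(z)=O(|z|^m)$ at infinity, where $m\geq1$. Suppose that
$$
\limsup_{z\to\Gamma}|h(z)|V(z)^{r+1}\leq\mu.
$$
Then some $q\in\mathcal P_m$ satisfies $\|q(C)\|\leq KR^2\kappa^{r+1}\mu$.
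\end{lemma}
\begin{proof}
Put $T(z)=I-(zI-A)^{-1}B$ and $f(z)=\det T(z)$. Since $zI-C=(zI-A)T(z)$, the function
$$
f(z)(zI-C)^{-1}=\operatorname{adj}T(z)\,(zI-A)^{-1}
$$
extends holomorphically to $\Omega$.

The matrix $T(z)$ is the identity on $\ker B$, so at most $r$ of its singular values exceed $1$. They are at most $V(z)$, because $\|B\|\leq2$. Therefore $\|\operatorname{adj}T(z)\|\leq V(z)^r$. The same argument for $C^{-1}A=T(0)^{-1}$ gives $|f(0)|\geq\kappa^{-r}$.

Let $\Psi(z)=z^{-1}h(z)f(z)(zI-C)^{-1}$. Its only finite pole in $\Omega$ is at $0$, with residue $-f(0)C^{-1}$. Let $s$ be the polynomial part of $h(z)f(z)/z$ at infinity, so that $\deg s\leq m-1$. The integral of $\Psi/(2\pi{\bf i})$ over a large circle equals $s(C)$. Let $\Gamma'=\{|p|=\eta'\}$, with $\eta'$ slightly larger than $\eta$. By the residue theorem,
$$
s(C)=-f(0)C^{-1}+\frac1{2\pi{\bf i}}\int_{\Gamma'}\Psi(z)\,dz.
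$$
Hence $q(z)=1+zs(z)/f(0)$ belongs to $\mathcal P_m$, and
$$
\|q(C)\|=\Big\|\frac{C}{2\pi f(0)}\int_{\Gamma'}\Psi(z)\,dz\Big\|
\leq\frac{\kappa^r}{2\pi}\int_{\Gamma'}\frac{|h(z)|V(z)^{r+1}}{|z|}\,|dz|.
$$
The length of $\Gamma'$ is at most $4\pi KR$. Now let $\eta'\downarrow\eta$ and use Lemma \ref{Lem:lemn}(ii).
\end{proof}

We can now prove the first main theorem. It needs no assumption on the eigenvectors.

\begin{theorem}\label{Thm:general}
Let $(A,C)$ be admissible, where $\chi=\infty$ is allowed. For every integer $t\geq1$, there is a polynomial $q$ with $q(0)=1$ such that
$$
\|q(C)\|\leq\varepsilon^t,\qquad \deg q\lesssim rk(1+Y)+kt.
$$
In particular,
\begin{equation}\label{general}
N_\varepsilon(C)\lesssim rk+rk^2\,\frac{\log\kappa}{\log(1/\varepsilon)}.
\end{equation}
\end{theorem}
\begin{proof}
The curve $\Gamma$ does not meet $S_\delta$, so $V\leq3/\delta$ on $\Gamma$. Lemma \ref{Lem:contour} with $h=p^j$ gives $q\in\mathcal P_{Kj}$ with
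$$
\|q(C)\|\leq KR^2(3\kappa/\delta)^{r+1}\varepsilon^j.
$$
The logarithm of the factor in front of $\varepsilon^j$ is at most $cr(L+k\log\kappa)=crL(1+Y)$, where $c$ is absolute. Take $j=t+\lceil cr(1+Y)\rceil$.
\end{proof}

\begin{remark}
The hypothesis concerns actual GMRES runs for $A$, while the conclusion gives one polynomial that works for all right-hand sides for $C$. The update causes a delay of $O(rk(1+Y))$ iterations. After this delay, the bound gains a factor $\varepsilon$ every $O(k)$ iterations. This is a $k$-step counterpart of Theorem \ref{Thm:Blechta} for low-rank updates of matrices, with an absolute constant lost in the rate.
\end{remark}

We show next that \eqref{general} is sharp. For square matrices $F_1,\ldots,F_d$ of equal order, let $Z(F_1,\ldots,F_d)$ be the block cyclic matrix
$$
(x_1,\ldots,x_d)\mapsto(F_dx_d,\,F_1x_1,\ldots,F_{d-1}x_{d-1}).
$$
Its singular values are those of the $F_i$. Its $d$th power is block diagonal, and the blocks are the cyclic rearrangements of the product $F_d\cdots F_1$. Let $\Pi_n$ be the cyclic shift of order $n$, and put $Q=I+(\varepsilon/3)\Pi_n$. The matrix $Q$ and its principal roots $Q^{1/d}$ are normal, with singular values in $[5/6,7/6]$. Part (ii) of the next lemma is a lower bound for the familiar cost of small outlying eigenvalues; compare \cite{AL}.

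\begin{lemma}\label{Lem:cyclic}
{\rm(i)} For nonsingular $F_i$, we have $N_{1/2}(Z(F_1,\ldots,F_d))\geq d\,N_{1/2}(F_d\cdots F_1)$.

{\rm(ii)} If $0<\alpha\leq1$ and $n$ is sufficiently large, then
$$
N_{1/2}(\alpha\Pi_r\oplus Q)\geq r\max\Big\{1,\frac{\log(1/\alpha)}{8L}\Big\}.
$$
\end{lemma}
\begin{proof}
(i) Let $q(z)=\sum q_jz^j\in\mathcal P_m$ and $\tilde q(z)=\sum q_{jd}z^j\in\mathcal P_{\lfloor m/d\rfloor}$. The first block of $q(Z)(b,0,\ldots,0)$ is $\tilde q(F_d\cdots F_1)b$.

(ii) Take $n$ at least as large as the claimed bound, and let $b=(e_1,e_1)/\sqrt2$. Suppose that $q\in\mathcal P_m$, with $m<n$, satisfies $\|q(\alpha\Pi_r\oplus Q)b\|\leq1/2$. Then
$$
\frac1r\sum_{\zeta^r=1}|q(\alpha\zeta)|^2+\frac1n\sum_{\zeta^n=1}|q(1+\varepsilon\zeta/3)|^2\leq\frac12.
$$
The bound on the first sum implies $|1+\sum_{j\geq1}q_{jr}\alpha^{jr}|\leq1/\sqrt2$. In particular, $m\geq r$.

Write $q(z)=\sum_j\beta_j(3(z-1)/\varepsilon)^j$. By Parseval's identity, the bound on the second sum gives $\sum|\beta_j|^2\leq1/2$. Hence $|q|\leq(6/\varepsilon)^m$ on the unit disc, and so $|q_j|\leq(6/\varepsilon)^m$ for all $j$. If $\alpha^r\leq1/2$, it follows that $1-1/\sqrt2\leq2\alpha^r(6/\varepsilon)^m$. Thus $\alpha^{-r}\leq7(6/\varepsilon)^m$, which is also true if $\alpha^r>1/2$. Since $m\geq1$ and $7\leq6/\varepsilon\leq\varepsilon^{-4}$, we obtain $r\log(1/\alpha)\leq8mL$.
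\end{proof}

\begin{example}\label{Ex1}
Let $\alpha=\kappa^{-1/2}$ and $D=I_r\oplus Q^{1/k}$. With $k$ blocks, put
$$
A=Z(D,\ldots,D),\qquad C=Z(D,\ldots,D,\,\alpha\Pi_r\oplus Q^{1/k}).
$$
Then $A$ is normal, $\|I-A^k\|\leq\varepsilon$, $r(C-A)\leq r$ and $\kappa(A,C)\leq\frac76\sqrt\kappa\leq\kappa$. The pair is therefore admissible for every $\chi$. By Lemma \ref{Lem:cyclic},
\begin{equation}\label{low1}
N_{1/2}(C)\geq rk\max\Big\{1,\frac{\log\kappa}{16L}\Big\}.
\end{equation}
\end{example}

\begin{example}\label{Ex2}
In this example, an update squares the iteration count. Let $k\geq2$, $d=\lfloor k/2\rfloor$ and $\beta=\max\{\kappa^{-1/2},\chi^{-1/d}\}$. Consider
$$
D=\beta I_r\oplus\beta^{-1}I_r\oplus Q^{1/d},\qquad
J=\left[\begin{array}{cc}0&I_r\\ I_r&0\end{array}\right]\oplus I_n,\qquad
J'=\Pi_r\oplus\Pi_r^{-1}\oplus I_n.
$$
With $d$ blocks, put
$$
A=Z(D,\ldots,D,JD),\qquad C=Z(D,\ldots,D,J'D).
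$$
The update has rank $r$, because
$$
\left[\begin{array}{cc}\Pi_r&-I_r\\-I_r&\Pi_r^{-1}\end{array}\right]
=\left[\begin{array}{c}I_r\\-\Pi_r^{-1}\end{array}\right]\left[\begin{array}{cc}\Pi_r&-I_r\end{array}\right].
$$
The matrices $A$ and $C$ have the same singular values, all in $[\kappa^{-1/2},\kappa^{1/2}]$. Every diagonal block of $A^{2d}$ equals $I_{2r}\oplus Q^2$. Hence $\|I-A^{2d}\|\leq\varepsilon$ and $N_\varepsilon(A)\leq k$.

Up to a permutation, $A$ is the direct sum of a normal matrix and $r$ weighted cyclic shifts. The weights of each shift are $\beta$, repeated $d$ times, followed by $\beta^{-1}$, repeated $d$ times. A diagonal similarity of condition number $\beta^{-d}$ makes these shifts unitary. So $\chi(A)\leq\beta^{-d}\leq\chi$, and the pair is admissible.

The update cuts each of these cycles into a contracting part and an expanding part:
$$
J'D^d=\beta^d\Pi_r\oplus\beta^{-d}\Pi_r^{-1}\oplus Q.
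$$
By Lemma \ref{Lem:cyclic},
\begin{equation}\label{low2}
N_{1/2}(C)\geq\frac{rd^2\log(1/\beta)}{8L}\geq\frac{rk}{144L}\min\{\log\chi,\,k\log\kappa\}.
\end{equation}
For instance, take $r=1$, $\kappa=4$, $\chi=\infty$ and $k$ even. Then $A$ is diagonalizable, and $A$ and $C$ have condition number $4$. GMRES reaches the tolerance $\varepsilon$ for $A$ within $k$ iterations. For $C$ it can need $k^2/(32\log_2(1/\varepsilon))$ iterations just to halve the residual.
\end{example}

In Example \ref{Ex2}, the quadratic growth comes with exponentially ill-conditioned eigenvectors. We now show that this is unavoidable. The bound $V\leq3/\delta$ is too crude for this purpose, so we estimate $\log V$ on average.

Let $G$ be the Green function of $\Omega$ with pole at $0$, and let $\omega$ be the harmonic measure of $\Omega$ at $0$. Put
$$
W=\sum_{\zeta}G(\zeta),
$$
where $\zeta$ runs over the critical points of $G$ in $\Omega$, including possibly $\infty$, with multiplicity. The proof of \eqref{entropy} below uses an identity between the entropy of harmonic measure and such sums, as in \cite{JW}.

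\begin{lemma}\label{Lem:Green}
We have
\begin{equation}\label{Widomsum}
W\lesssim LE.
\end{equation}
If $\chi(A)\leq\chi<\infty$, then
\begin{equation}\label{entropy}
\int_\Gamma\log V\,d\omega\lesssim LE+\log(\kappa\chi).
\end{equation}
\end{lemma}
\begin{proof}
Let $d=\deg p$. The Green function of $\Omega$ with pole at infinity is $d^{-1}\log(|p|/\eta)$. This has two consequences. By symmetry of the Green function,
$$
\gamma:=G(\infty)=d^{-1}\log(1/\eta),\qquad L\leq d\gamma\leq2L.
$$
By the argument principle, each component of $\Gamma$ has harmonic measure at least $1/d$ at infinity. We also have the standard representation
\begin{equation}\label{rep}
G(z)=\gamma+\int_\Gamma\log|z-\zeta|\,d\omega(\zeta)-\log|z|.
\end{equation}
Define
$$
\Phi(z)=-2z\frac{\partial G}{\partial z}=1-\int_\Gamma\frac{z}{z-\zeta}\,d\omega(\zeta).
$$
This function is holomorphic in $\Omega$, and $\Phi(0)=1$. Its zeros are the critical points of $G$, together with one additional zero at infinity.

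We first prove \eqref{Widomsum}. Let $n(t)$ be the number of critical points at which $G>t$, so that $W=\int_0^\infty n(t)\,dt$. Let $t>0$ be a regular value. The set $D_t=\{G>t\}$ is a domain with Green function $G-t$. The Green function of a domain with $j$ analytic boundary curves has $j-1$ critical points. Hence the complement of $D_t$ in the sphere has $n(t)+1$ components. By the maximum principle, each of them contains a component of $\Gamma$. In particular, $n(t)\leq d$.

Suppose that $t>\gamma$. Then one complementary component $O$ contains $\infty$ in its interior, and the other $n(t)$ are bounded. Let $\varphi(z)$ be the harmonic measure at $z\in\Omega$ of the part of $\Gamma$ in the bounded components. Then $\varphi(\infty)\geq n(t)/d$. On $\partial O$ we have $G=t\geq t\varphi$, and on $\Gamma\cap O$ we have $G=\varphi=0$. The maximum principle in $\Omega\cap O$ gives $\gamma\geq t\varphi(\infty)$. Thus
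\begin{equation}\label{weak}
n(t)\leq d\gamma/t.
\end{equation}
In particular, $n(t)=0$ for $t>d\gamma$.

For $|z|<1/(\kappa R)$ and $\zeta\in\Gamma$, Lemma \ref{Lem:lemn}(ii) gives $|z/(z-\zeta)|<1$, so $\Phi(z)\neq0$. For all other $z$, \eqref{rep} gives $G(z)\leq\gamma+\log(1+2\kappa R^2)$. Therefore $n(t)=0$ for $t>t_*$, where
$$
t_*=\min\{d\gamma,\ \gamma+\log(1+2\kappa R^2)\}.
$$
Integrating the bounds on $n(t)$, we obtain $W\leq d\gamma(1+\log(t_*/\gamma))$. Since $1/\gamma\leq6k/L$ and $\log(1+2\kappa R^2)\lesssim\log\kappa+k/L$, we have $t_*/\gamma\lesssim\min\{k,(1+Y)^2\}$. This proves \eqref{Widomsum}.

We turn to \eqref{entropy}. Since $\Gamma$ is analytic, $\Phi$ extends holomorphically across $\Gamma$ and does not vanish there. Moreover, $d\omega=|\Phi(z)|\,|dz|/(2\pi|z|)$. By the Poisson--Jensen formula,
$$
\int_\Gamma\log|\Phi|\,d\omega=W+\gamma.
$$
Let $\Delta(z)$ be the distance from $z$ to the zeros $\theta_1,\ldots,\theta_d$ of $p$. By Lemma \ref{Lem:lemn}(ii) and (iii), we have $|z-\theta_j|\leq3R$ on $\Gamma$ and
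$$
\int_\Gamma\Delta^{-1/2}|dz|\leq\sum_j\int_\Gamma\frac{|dz|}{|z-\theta_j|^{1/2}}\leq4\pi K^2\sqrt{3R}.
$$
Jensen's inequality for the probability measure $\omega$ gives
$$
\int_\Gamma\log\frac{2\pi|z|}{\Delta^{1/2}|\Phi|}\,d\omega\leq\log\big(4\pi K^2\sqrt{3R}\big).
$$
As $|z|\geq2/(\kappa R)$ on $\Gamma$, it follows that
\begin{equation}\label{dist}
\int_\Gamma\log\frac1\Delta\,d\omega\leq2(W+\gamma)+2\log\big(\kappa K^2R\sqrt{3R}\big).
\end{equation}

Let $z\in\Gamma$ and $\lambda\in\Lambda(A)$. If $|z-\lambda|\leq\Delta(z)$, then Lemma \ref{Lem:lemn}(i) gives
$$
\frac12\geq\Big|\frac{p(\lambda)}{p(z)}\Big|\geq\Big(1-\frac{|z-\lambda|}{\Delta(z)}\Big)^d\geq1-\frac{K|z-\lambda|}{\Delta(z)}.
$$
So $|z-\lambda|\geq\Delta(z)/(2K)$ in every case. Since $\|(zI-A)^{-1}\|\leq\chi/\operatorname{dist}(z,\Lambda(A))$, we get $V\leq(3R+4K\chi)/\Delta$ on $\Gamma$. Together with \eqref{Widomsum} and \eqref{dist}, this yields
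$$
\int_\Gamma\log V\,d\omega\lesssim LE+\log(\kappa\chi)+\log(2k).
$$
Finally,
\begin{equation}\label{logk}
\log(2k)\lesssim LE.
\end{equation}
This is clear if $L\geq\sqrt k$. Otherwise $\min\{k,Y\}\geq\sqrt k$, and it follows from $L\geq\log2$.
\end{proof}

We also need the following theorem of Widom \cite{Widom}; see also \cite[Chapter V]{Hasumi}. It holds for every domain $\Omega\ni0$ bounded by finitely many disjoint analytic Jordan curves, with $W$ defined as above. For each unimodular character of the fundamental group of $\Omega$, there is a multivalued holomorphic function $w$ with that character such that
\begin{equation}\label{Widom}
|w|\leq1\ \text{ in }\Omega,\qquad |w(0)|\geq e^{-W}.
\end{equation}
The second main theorem allows an arbitrary update, so $C$ may be nonnormal or defective.

\begin{theorem}\label{Thm:diag}
Let $(A,C)$ be admissible with $\chi<\infty$. For every integer $t\geq1$, there is a polynomial $q$ with $q(0)=1$ such that
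$$
\|q(C)\|\leq\varepsilon^t,\qquad\deg q\lesssim rk\Big(E+\frac{\log(\kappa\chi)}{L}\Big)+kt.
$$
In particular,
\begin{equation}\label{diag}
N_\varepsilon(C)\lesssim rk\Big(E+\frac{\log(\kappa\chi)}{L}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $u$ be the harmonic function in $\Omega$ with boundary values $(r+1)\log V$, and let $\tilde u$ be a multivalued harmonic conjugate. The function $e^{-u-{\bf i}\tilde u}$ has a unimodular character. Choose $w$ as in \eqref{Widom} with the inverse character. Then $h_0=we^{-u-{\bf i}\tilde u}$ is single-valued, bounded and holomorphic in $\Omega$, and
$$
\limsup_{z\to\Gamma}|h_0|V^{r+1}\leq1,\qquad |h_0(0)|\geq e^{-W-u(0)}.
$$
Lemma \ref{Lem:contour} with $h=p^jh_0/h_0(0)$ gives $q\in\mathcal P_{Kj}$ with
$$
\|q(C)\|\leq KR^2\kappa^{r+1}\exp\Big(W+(r+1)\int_\Gamma\log V\,d\omega\Big)\,\varepsilon^j.
$$
By Lemma \ref{Lem:Green} and \eqref{logk}, the logarithm of the factor in front of $\varepsilon^j$ is at most $cr(LE+\log(\kappa\chi))$, where $c$ is absolute. Take $j=t+\lceil cr(E+\log(\kappa\chi)/L)\rceil$.
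\end{proof}

The last example shows that the term $E$ is necessary, even for normal $A$ and $\kappa=4$. It builds on the fact that a cluster of large eigenvalues may require several zeros of the residual polynomial \cite{Greenbaum}.

\begin{example}\label{Ex3}
Assume that $\min\{k,Y\}\geq20^6$, and put
$$
\ell=\lfloor\min\{k,Y\}^{1/6}\rfloor,\qquad d=2\Big\lfloor\frac{k}{2(\ell+1)}\Big\rfloor,\qquad a=\frac{d\log\kappa}{4\ell},\qquad s=\lceil r/2\rceil.
$$
Then $\ell\geq20$, $d\geq k/(2\ell)$, and $a\geq k\log\kappa/(8\ell^2)\geq\max\{L,\ell^3\}$. Let
$$
t_j=e^{aj},\qquad \delta_j=e^{-a(1+j(j+1)/2)},\qquad \alpha_i=\frac{1+i/s}{2\ell}.
$$
For $1\leq j\leq\ell$, let $X_j$ consist of $s\ell^2+1$ equally spaced points from $(1-\delta_j)t_j$ to $t_j$. Let $X_j'=\{(1+\alpha_i)t_j:1\leq i\leq s\}$.

{\rm(i)} Construction. Let $T=\operatorname{diag}(t_1,\ldots,t_\ell)$. For each $i$, the numbers $(1+\alpha_i)t_j$ strictly interlace the $t_j$. They are therefore the eigenvalues of $T+x_ix_i^T$ for some real vector $x_i$; see \cite{GE}. Write $T+x_ix_i^T=T^{1/2}H_iT^{1/2}$. Then $H_i-I$ is positive semidefinite of rank one, and $\|H_i\|=\det H_i=(1+\alpha_i)^\ell\leq e$. With $s$ copies of $T$, put
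$$
A_0=I_s\oplus T\oplus\cdots\oplus T\oplus\operatorname{diag}(X_1\cup\cdots\cup X_\ell),\qquad
H=\Pi_s\oplus H_1\oplus\cdots\oplus H_s\oplus I.
$$
We have $r(H-I)\leq2s-1\leq r$. The matrix $C_0=A_0^{1/2}HA_0^{1/2}$ is normal. Its spectrum consists of the $s$th roots of unity and the sets $X_j$ and $X_j'$.

Let $D=A_0^{1/d}$ and $A=Z(D,\ldots,D)$, with $d$ blocks. Obtain $C$ from $A$ by replacing the block $F_{d/2}=D$ with $HD$, so that $F_d\cdots F_1=C_0$. Then $A$ is normal, $r(C-A)\leq r$, and
$$
\kappa(A,C)\leq e^{1+a\ell/d}=e\kappa^{1/4}\leq\kappa.
$$
The polynomial $p_0(z)=\prod_{j=0}^\ell(1-z/t_j)$ vanishes at $1$. On $X_j$ it is bounded by $\delta_je^{aj(j+1)/2}=e^{-a}\leq\varepsilon$. Hence $\|p_0(A^d)\|\leq\varepsilon$ and $N_\varepsilon(A)\leq(\ell+1)d\leq k$. The pair is admissible for every $\chi$.

{\rm(ii)} Counting zeros. We claim that $m=N_{1/2}(C_0)$ satisfies
\begin{equation}\label{claim}
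m\geq\tfrac14s\ell\log\ell.
\end{equation}
We may assume that $m\leq s\ell^2$. For a normal matrix, $\psi_m$ equals the minimum over $q\in\mathcal P_m$ of the maximum of $|q|$ on the spectrum \cite{GG,Joubert}. So there is $q\in\mathcal P_m$ with $|q|\leq1/2$ on $\Lambda(C_0)$. Below, $\theta$ runs over its zeros, with multiplicity.

Let $U_j$ be the open disc of radius $t_j/(4\ell)$ about $t_j$. Let $U_j'$ be the open $t_j/(4\ell)$-neighborhood of the segment $[(1+\frac1{2\ell})t_j,(1+\frac1\ell)t_j]$. These sets are pairwise disjoint, and $U_j\cup U_j'$ lies in $t_j/2<|z|<2t_j$. Let $n_j$ and $n_j'$ be the numbers of zeros in $U_j$ and $U_j'$. Put
$$
c_j=n_j+n_j',\qquad \Sigma_j=\sum_{|\theta|\leq t_j/2}\log\frac{t_j}{|\theta|}.
$$

Averaging $q$ over the $s$th roots of unity gives $|\sum_{i\geq1}q_{is}|\geq1/2$. By Cauchy's estimates, $\max_{|z|=x}|q(z)|\geq x^s/4$ for $x\geq2$. Taking $x=e^{a/2}$, we obtain
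$$
\sum_\theta\log^+\frac{e^{a/2}}{|\theta|}\geq\frac{sa}2-\log4-m\log2.
$$
In addition, each zero in $U_i\cup U_i'$ with $i<j$ contributes at least $a(j-i)-\log2$ to $\Sigma_j$. Since $a\geq\ell^3$ and $\ell\geq20$, we have $sa/2\geq\log4+m\log(352\ell)$. Therefore
\begin{equation}\label{Sigma}
\Sigma_j\geq m\log(88\ell)+a\sum_{1\leq i<j}(j-i)c_i.
\end{equation}

We now bound $|q|$ from below on $X_j$ and $X_j'$. Suppose that $z\in X_j$ and $\theta\notin U_j$, or that $z\in X_j'$ and $\theta\notin U_j'$. Then $|z-\theta|\geq t_j/(8\ell)$ and $|z|\leq2t_j$, so
$$
|1-z/\theta|\geq\frac{\max\{1,t_j/|\theta|\}}{32\ell}.
$$
For the remaining zeros we use an elementary fact. On more than $\nu$ equally spaced points of diameter $\rho$, a monic polynomial of degree $\nu$ has maximum modulus at least $(\rho/11)^\nu$. Indeed, for $\nu\geq1$ these points contain a progression of $\nu+1$ points with step $\tau\geq\rho/(2\nu)$. The $\nu$th difference along it equals $\nu!\,\tau^\nu$ and is at most $2^\nu$ times the maximum.

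The set $X_j$ has diameter $\delta_jt_j$. Hence at some $z\in X_j$,
$$
0>\log|q(z)|\geq\Sigma_j-n_j\log(1/\delta_j)-m\log(88\ell).
$$
The set $X_j'$ has diameter at least $t_j/(4\ell)$ if $s\geq2$. If $n_j'<s$, then at some $z\in X_j'$ we would have $0>\log|q(z)|\geq\Sigma_j-m\log(88\ell)$, contrary to \eqref{Sigma}. So $n_j'\geq s$. Using \eqref{Sigma} and $\log(1/\delta_j)\leq a(j+1)(j+2)/2$, we arrive at
\begin{equation}\label{rec}
c_j\geq s+\frac{2}{(j+1)(j+2)}\sum_{1\leq i<j}(j-i)c_i,\qquad 1\leq j\leq\ell.
\end{equation}

{\rm(iii)} Summation. For $1\leq i\leq\ell$,
$$
\sum_{j=i+1}^{\ell}\frac{2(j-i)}{(j+1)(j+2)(j+3)}\geq\frac1{i+2}-\frac2{\ell+3},
$$
because the infinite series has sum $1/(i+2)$ and its tail is at most $2/(\ell+3)$. Multiply \eqref{rec} by $1/(j+3)$ and sum over $j$. Since $\sum c_j\leq m$, this gives
$$
\frac{2m}{\ell+3}\geq s\sum_{j=1}^\ell\frac1{j+3}\geq s\log\frac{\ell+4}4\geq\frac s2\log\ell,
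$$
which proves \eqref{claim}. By Lemma \ref{Lem:cyclic}(i),
\begin{equation}\label{low3}
N_{1/2}(C)\geq\frac{rk\log\ell}{16}\gtrsim rkE.
\end{equation}
\end{example}

The two main theorems and the three examples together give \eqref{law}.

\begin{theorem}\label{Thm:law}
Let $k,r\geq1$ be integers, and let $0<\varepsilon\leq1/2$, $\kappa\geq4$ and $1\leq\chi\leq\infty$. Over all admissible pairs of all orders,
$$
\sup N_\varepsilon(C)\ \asymp\ \sup N_{1/2}(C)\ \asymp\ rk\Big(E+\min\Big\{\frac{\log(\kappa\chi)}{L},\,Y\Big\}\Big).
$$
\end{theorem}
\begin{proof}
Note that $N_{1/2}(C)\leq N_\varepsilon(C)$ and $E\geq\log2$. The upper bound is \eqref{general} if $\log(\kappa\chi)/L\geq Y$, and \eqref{diag} otherwise.

For the lower bound, $\sup N_{1/2}(C)\gtrsim rkE$ follows from \eqref{low3} if $\min\{k,Y\}\geq20^6$, and from \eqref{low1} otherwise. Next,
$$
\min\{\log(\kappa\chi),k\log\kappa\}\leq\log\kappa+\min\{\log\chi,k\log\kappa\}.
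$$
The two terms on the right are accounted for by \eqref{low1} and \eqref{low2}. If $k=1$, the left-hand side equals $\log\kappa$, and \eqref{low1} suffices.
\end{proof}

Finally, we record the case of a fixed tolerance and a fixed condition number.

\begin{corollary}
Fix $0<\varepsilon\leq1/2$ and $\kappa\geq4$. Up to factors that depend only on $\varepsilon$ and $\kappa$, the largest value of $N_\varepsilon(C)$ over all admissible pairs is
$$
rk\min\{k,\ \log(2k\chi)\}.
$$
In particular, it is of order $rk^2$ if $A$ is unrestricted, and of order $rk\log(2k)$ if $A$ is normal.
\end{corollary}
\begin{proof}
For fixed $\varepsilon$ and $\kappa$, the number $Y$ is proportional to $k$, and $E$ is comparable to $\log(2k)$. Apply Theorem \ref{Thm:law}. For the last assertion, normal matrices have $\chi(A)=1$, and $A$ is normal in Examples \ref{Ex1} and \ref{Ex3}.
\end{proof}

\begin{remark}
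The absolute constants have not been optimized, and the lower bounds concern the worst right-hand side. They apply to GMRES run on $C$ itself. If $A$ and a factorization of $B$ are available separately, the Sherman--Morrison--Woodbury formula reduces the updated system to $r+1$ systems with $A$. Example \ref{Ex2} shows that the iteration counts of these two approaches can have different orders in $k$, even when both matrices are well conditioned.
\end{remark}

\end{document}
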